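\documentclass[oneside,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,bm,enumitem}
\usepackage[top=2cm,bottom=2cm,right=2.5cm,left=2.5cm]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{\mathbb{V}ar}}
\newcommand{\Arg}{\operatorname{Arg}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\zt}{\tilde{\bm{z}}}
\newcommand{\uu}{\bm{u}}
\newcommand{\X}{\bm{X}}
\newcommand{\Z}{\bm{Z}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}_n}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

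\title{A short derivation of the bias and variance in nonparametric circular regression with mixed covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Angular responses are often recorded together with continuous and categorical predictors. For such data,
Francisco-Fern\'andez and Meil\'an-Vila (2026) introduced a product-kernel estimator of the mean direction and
obtained its asymptotic bias and variance from the theory of Euclidean regression with mixed covariates. We give a
short, self-contained proof of their theorem. After a rotation, the estimation error is the argument of one complex
sample mean. An elementary inequality replaces this argument by the imaginary part, and what remains is the mean and
variance of a real average of independent terms. No result on kernel regression is used. The proof controls every
remainder, requires fewer assumptions, and covers both conditional and unconditional moments. It also shows that the
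original formulas presuppose a normalization of the categorical kernel and a continuous noise level, and it gives the
correct leading terms with or without these conditions.
\end{abstract}
\begin{flushleft}
\small\textbf{Keywords:} Circular data; Kernel smoothing; Categorical covariates; Delta method for moments.
\end{flushleft}

\section{Introduction}
\label{sec:intro}

Many experiments measure a direction under conditions that are partly quantitative and partly qualitative. In studies
of spatial orientation, for instance, the error made when pointing to a target may depend on the distance to the
target and on the senses available to the participant. Kernel methods describe such dependence without a parametric
model. Their bias and variance show what is gained and lost by pooling nearby distances and different experimental
conditions.

Kernel regression for a circular response was developed by \citet{dimarzio2013} for one covariate and by
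\citet{meilan2021} for several continuous covariates, while \citet{woolsey2025} allowed for measurement error. These
papers compute the moments of a sine smoother and a cosine smoother and then combine them through a Taylor expansion
of the arctangent. \citet{nguyen2022} observed that the first two do not control the remainder of this expansion
sharply. They used concentration inequalities instead, obtaining rates of convergence, though not leading constants,
for a warped-kernel estimator.

Categorical predictors were incorporated by \citet{ffmv2026}, hereafter FM, whose Theorem~2.1 gives the asymptotic
bias and variance of a Nadaraya--Watson (NW) estimator with product-kernel weights. Their proof, the only one known to
us, has three stages. First, five expansions (two biases, two variances and a covariance) for a pair of ratio
estimators are drawn from \citet[Theorem~2.1]{racine2004}. Next, $\operatorname{atan2}$ is expanded to second order in
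two variables, and expectations are taken of a remainder that has been bounded only in probability. Finally,
trigonometric identities translate the answer from two auxiliary Euclidean models back to the circle.

In this paper, we study one real average in place of the two ratios. Our contributions are: (i) a proof of the theorem
that uses only Taylor's formula, dominated convergence and elementary moment inequalities; (ii) a bound on the
linearization error in mean square, from which the conditional and unconditional statements both follow; and (iii) the
correct form of the leading terms for every kernel and error distribution that the assumptions of FM allow.

The individual devices are not new. Unnormalized weights already appear in \citet{dimarzio2013}. Complex notation and
rotation to the mean direction are standard in directional statistics \citep{mardia2000}. Combining a local expansion
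with a global bound to obtain moments of a function of sample means goes back to \citet[Section~27.7]{cramer1946}; see
also \citet{oehlert1992}, and \citet{nguyen2022} for a related use of the boundedness of $\operatorname{atan2}$. Kernel
integrals are treated as in \citet{parzen1962}. The simplification comes from cancelling, rotating and linearizing
\emph{before} any leading term is computed.

Section~\ref{sec:model} describes the model and states the results, and Section~\ref{sec:discussion} comments on their
scope. The assumptions, the complete proofs and the examples are collected in the Supplementary Material that follows
the references.

\section{The circular regression model and the error of its estimator}
\label{sec:model}

Consider independent copies $(\X_i,\Z_i,\Theta_i)$, $i=1,\ldots,n$, of $(\X,\Z,\Theta)$. Here $\Theta$ is an angle,
$\X\in\mathbb R^k$, and $\Z$ belongs to a finite set $\mathcal Z=\mathcal Z_1\times\cdots\times\mathcal Z_p$. The
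covariates have density $f$ with respect to the product of Lebesgue and counting measure, and
\[
\Theta=[m(\X,\Z)+\varepsilon]\ (\operatorname{mod}2\pi),\qquad \E[\sin\varepsilon\mid\X,\Z]=0 .
\]
Put $\ell(\X,\Z)=\E[\cos\varepsilon\mid\X,\Z]$, which is assumed positive, and
$\sigma_1^2(\X,\Z)=\Var[\sin\varepsilon\mid\X,\Z]$. If $m_1$ and $m_2$ are the regression functions of $\sin\Theta$
and $\cos\Theta$, then that of $e^{\ii\Theta}$ is
\begin{equation}
m_2+\ii m_1=\ell\,e^{\ii m}.
\label{eq:polar}
\end{equation}

Fix a point $(\x,\z)$ and bandwidths $\bm H=(h,\lambda)$. Given a univariate kernel $K$ and categorical kernels
$L_1,\ldots,L_p$, let
\[
\KK(\uu)=\prod_{j=1}^kK(u_j),\qquad L_\lambda(\z,\zt)=\prod_{l=1}^pL_l(z_l,\tilde z_l;\lambda),\qquad
W_i=\frac1{h^k}\,\KK\!\left(\frac{\X_i-\x}{h}\right)L_\lambda(\z,\Z_i).
\]
The estimator of FM is
\begin{equation}
\hat m_{\bm H}(\x,\z)=\operatorname{atan2}\left[\frac{\sum_iW_i\sin\Theta_i}{\sum_iW_i},\
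\frac{\sum_iW_i\cos\Theta_i}{\sum_iW_i}\right],
\label{eq:est}
\end{equation}
and we give it an arbitrary fixed value when both numerators vanish. Its error
$D_n=\hat m_{\bm H}(\x,\z)-m(\x,\z)$ is an angle, which we represent in $(-\pi,\pi]$. Derivatives of $m$ are taken in
the continuous covariates and refer to a branch that is continuous at $\x$.

Write $m_0=m(\x,\z)$, $g=\ell f$ and $g_0=g(\x,\z)$. The argument of a complex number is unchanged by a positive
factor, so the random denominator in \eqref{eq:est} can be replaced by the constant $ng_0$. Rotating by $-m_0$ then
gives the exact identity
\begin{equation}
D_n=\Arg S_n,\qquad S_n=\frac1{ng_0}\sum_{i=1}^nW_i\,e^{\ii(\Theta_i-m_0)},
\label{eq:S}
\end{equation}
where $\Arg$ takes values in $(-\pi,\pi]$ and $\Arg0$ is set by the convention above. The next result, which does not
involve regression, allows $D_n$ to be replaced by
\begin{equation}
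T_n=\im S_n=\frac1{ng_0}\sum_{i=1}^nW_i\sin(\Theta_i-m_0).
\label{eq:T}
\end{equation}

\begin{proposition}
\label{prop}
Let $S_n$ be any complex random variables such that $\E S_n\to1$ and $\E|S_n-\E S_n|^4=O(N^{-2})$, where
$N=N_n\to\infty$. Then
\[
\E[\Arg S_n]=[1+o(1)]\,\E[\im S_n]+O(N^{-1}),\qquad \Var[\Arg S_n-\im S_n]=o(N^{-1}).
\]
\end{proposition}

To state the theorem, let $\mu_2(K)=\int u^2K(u)\,du$ and $R(K)=\int\KK^2(\uu)\,d\uu$. Let $d_H$ be the Hamming
distance on $\mathcal Z$, and let $\F$ be the $\sigma$-field generated by the covariates
$\{(\X_i,\Z_i)\}_{i=1}^n$. Conditions (C1)--(C3), listed in Section~\ref{app:proofs}, are consequences of assumptions
(A1)--(A6) of FM at an interior point of the support of $f$.

\begin{theorem}
\label{teo}
Suppose that {\rm(C1)--(C3)} hold, and define
\begin{align*}
B_n={}&\mu_2(K)h^2\left\{\frac{\nabla(\ell f)(\x,\z)^\top\nabla m(\x,\z)}{\ell(\x,\z)f(\x,\z)}
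+\frac12\tr\big[\nabla^2m(\x,\z)\big]\right\}\\
&+\sum_{\zt:\,d_H(\zt,\z)=1}L_\lambda(\z,\zt)\,\frac{\ell(\x,\zt)f(\x,\zt)}{\ell(\x,\z)f(\x,\z)}\,
\sin\big[m(\x,\zt)-m(\x,\z)\big],\\
V_n={}&\frac{R(K)\,\bar\sigma_h^2}{nh^k\,\ell^2(\x,\z)f(\x,\z)},\qquad
\bar\sigma_h^2=\frac1{R(K)}\int\KK^2(\uu)\,\sigma_1^2(\x+h\uu,\z)\,d\uu .
\end{align*}
Then
\begin{align}
\E[D_n]&=B_n+o(h^2+\lambda), & \Var[D_n]&=V_n+o\!\left(\frac1{nh^k}\right),\label{eq:uncond}\\
\E[D_n\mid\F]&=B_n+o_{\mathbb P}(h^2+\lambda), &
\Var[D_n\mid\F]&=V_n+o_{\mathbb P}\!\left(\frac1{nh^k}\right).\label{eq:cond}
\end{align}
In these expansions:
\begin{enumerate}[label={\rm(\alph*)},nosep]
\item $L_\lambda(\z,\zt)$ may be replaced by $\lambda$ if $L_l(z_l,\tilde z_l;\lambda)=\lambda+o(\lambda)$ for all $l$
and all $\tilde z_l\ne z_l$;
\item $\bar\sigma_h^2$ may be replaced by $\sigma_1^2(\x,\z)$ if $\sigma_1^2(\cdot,\z)$ is continuous at $\x$.
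\end{enumerate}
\end{theorem}

\begin{remark}
With the replacements {\rm(a)} and {\rm(b)}, the expansions \eqref{eq:uncond} are exactly those displayed in
Theorem~2.1 of FM. Their statement calls the moments conditional, and \eqref{eq:cond} covers that reading. The
conditions in {\rm(a)} and {\rm(b)} are tacit in FM, and neither can simply be dropped: Section~\ref{app:examples}
gives a model satisfying {\rm(A1)--(A6)} in which both of their displayed formulas fail. Since \eqref{eq:uncond} and
\eqref{eq:cond} need neither condition, they yield those formulas in every case in which the formulas are true.
\end{remark}

\begin{remark}
The condition in {\rm(a)} holds for the kernel of \citet{racine2004}, which gives weight $1$ to a match and $\lambda$
to a mismatch. The kernel of \citet{aitchison1976} on $c$ levels gives weights $1-\lambda$ and $\lambda/(c-1)$, so its
contribution to the bias carries the factor $1/(c-1)$. The condition in {\rm(b)} holds, for example, when
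$\varepsilon$ is independent of the covariates.
\end{remark}

\section{Discussion}
\label{sec:discussion}

The average \eqref{eq:T} explains the form of the theorem. Its mean is a kernel smooth of $g\sin(m-m_0)/g_0$. This is
why $\ell$ and $f$ enter the bias only through their product, and why other categories contribute through a sine. Near
$(\x,\z)$, the responses $\sin(\Theta_i-m_0)$ are close to $\sin\varepsilon_i$, so $\sigma_1^2$ appears directly. The
variances of $\sin\Theta$ and $\cos\Theta$, their covariance, and the identities relating them to $\sigma_1^2$ are never
needed.

Several hypotheses disappear along with the appeal to Euclidean regression theory. We do not use (A4), the
nondegeneracy condition (A6), derivatives or fourth moments of $K$, or second derivatives of $f$. The bandwidths may
also have the usual orders $h\asymp n^{-1/(4+k)}$ and $\lambda\asymp h^2$, which (A1) excludes when $p\ge1$. Like the
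original theorem, the result is pointwise and concerns independent observations and deterministic bandwidths.

\clearpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}
{\Large Supplementary material}
\end{center}

\noindent
Section~\ref{app:proofs} lists the assumptions and proves Proposition~\ref{prop} and Theorem~\ref{teo}.
Section~\ref{app:examples}, which the proofs do not use, examines the conventions behind the original statement.

\section{Bias and variance of the estimator: assumptions and proofs}
\label{app:proofs}

We work under the following conditions at the fixed point $(\x,\z)$.

\begin{enumerate}[label=(C\arabic*)]
\item $h\to0$, $\lambda\to0$, and $nh^{k+4}$ is bounded away from zero.

\item $K$ is a bounded symmetric probability density with $\mu_2(K)<\infty$. Each $L_l$ is nonnegative, with
$L_l(z_l,z_l;\lambda)=1+O(\lambda)$ and $L_l(z_l,\tilde z_l;\lambda)=O(\lambda)$ for $\tilde z_l\ne z_l$.

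\item $f$ is bounded, $f(\x,\z)>0$ and $\ell(\x,\z)>0$. For every $\zt$ and $j=1,2$, the functions $f(\cdot,\zt)$ and
$m_j(\cdot,\zt)$ are continuous at $\x$. Moreover, $f(\cdot,\z)$ is differentiable and $m_j(\cdot,\z)$ is twice
differentiable at $\x$.
\end{enumerate}

Assumption (A1) of FM takes $h\propto n^{-1/(4+k+p)}$ and $\lambda\propto h^2$, which gives (C1). Condition (C2) is
part of their (A2), and (C3) is part of their (A3) and (A5).

\begin{proof}[Proof of Proposition~\ref{prop}]
There is an absolute constant $C$ such that, for $|v-1|\le1/4$ and \emph{every} $w\in\mathbb C$,
\begin{equation}
\left|\Arg w-\Arg v-\im\frac{w-v}{v}\right|\le C|w-v|^2 .
\label{eq:ineq}
\end{equation}
If $|w-v|\le1/4$, this is the imaginary part of Taylor's formula for the logarithm on the disc $|\zeta-1|\le1/2$, where
$|\log''\zeta|\le4$. If $|w-v|>1/4$, the left side is at most $2\pi+2|w-v|\le(32\pi+8)|w-v|^2$.

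For large $n$ we may take $v=\E S_n$ and $w=S_n$ in \eqref{eq:ineq}, which gives
\[
\Arg S_n=\Arg v+\im\frac{S_n-v}{v}+\rho_n,\qquad \E\rho_n^2=O(N^{-2}).
\]
The middle term has mean zero, and $\Arg v=\arctan(\im v/\re v)=[1+o(1)]\im v$. This proves the first claim. For the
second, $\Arg S_n-\im S_n$ differs by a constant from $\im[(v^{-1}-1)(S_n-v)]+\rho_n$. The mean square of this variable
is $o(N^{-1})$, because $v\to1$ and $\E|S_n-v|^2=O(N^{-1})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{teo}]
Put $N=nh^k$, so that $N^{-1}=O(h^4)$ by (C1). By (C2), $L_\lambda(\z,\z)\to1$ and
$L_\lambda(\z,\zt)=O(\lambda^{d_H(\zt,\z)})$. For bounded measurable $\phi$ and $r\ge1$, a change of variables gives
\begin{equation}
h^{k(r-1)}\,\E\big[W_1^r\phi(\X_1,\Z_1)\big]
=\sum_{\zt\in\mathcal Z}L_\lambda^r(\z,\zt)\int\KK^r(\uu)\,(\phi f)(\x+h\uu,\zt)\,d\uu .
\label{eq:moment}
\end{equation}
In particular, $\E W_1^r=O(h^{-k(r-1)})$.

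\medskip\noindent\emph{Step 1: reduction to $T_n$.}
By \eqref{eq:polar} and (C3), the function $G=g\,e^{\ii(m-m_0)}$ is bounded, and it is continuous at $\x$ in each
category. Taking $r=1$ in \eqref{eq:moment} and using dominated convergence,
\begin{equation}
\E S_n=\frac1{g_0}\sum_{\zt\in\mathcal Z}L_\lambda(\z,\zt)\int\KK(\uu)\,G(\x+h\uu,\zt)\,d\uu\longrightarrow1 .
\label{eq:mean}
\end{equation}
Also, $S_n-\E S_n$ is the average of $n$ independent copies of a centered variable $U$ with
$\E|U|^r=O(h^{-k(r-1)})$. When its fourth absolute moment is expanded, the terms containing an unrepeated index vanish,
so
\[
\E|S_n-\E S_n|^4\le n^{-3}\,\E|U|^4+3n^{-2}\big(\E|U|^2\big)^2=O(N^{-2}).
\]
Proposition~\ref{prop} and \eqref{eq:S} now give
\begin{equation}
\E D_n=[1+o(1)]\,\E T_n+O(h^4),\qquad \Var[D_n-T_n]=o(N^{-1}).
\label{eq:reduce}
\end{equation}

\medskip\noindent\emph{Step 2: bias.}
The mean $\E T_n$ is the imaginary part of \eqref{eq:mean}, and $\im G=g\sin(m-m_0)$. A category $\zt\ne\z$ contributes
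$L_\lambda(\z,\zt)\im G(\x,\zt)/g_0+o(\lambda)$. This is $o(\lambda)$ unless $d_H(\zt,\z)=1$, so these categories yield
the sum in $B_n$.

In the category $\z$, \eqref{eq:polar} and (C3) show that $g$ is differentiable and $m$ is twice differentiable at
$\x$. Hence, with derivatives evaluated at $(\x,\z)$,
\begin{align*}
\im G(\x+\y,\z)
&=\big[g_0+\y^\top\nabla g+o(\|\y\|)\big]\big[\y^\top\nabla m+\tfrac12\y^\top\nabla^2m\,\y+o(\|\y\|^2)\big]\\
&=g_0\,\y^\top\nabla m+\y^\top\big[\nabla g\,\nabla m^\top+\tfrac12g_0\nabla^2m\big]\y+\|\y\|^2\eta(\y),
\end{align*}
where $\eta(\y)\to0$ as $\y\to\bm0$, and $\eta$ is bounded on $\mathbb R^k$ because $G$ is. Set $\y=h\uu$ and integrate
against $\KK$, which has mean zero and covariance matrix $\mu_2(K)\bm I_k$. By dominated convergence, the integral is
\[
\mu_2(K)h^2\big[\nabla g^\top\nabla m+\tfrac12g_0\tr(\nabla^2m)\big]+o(h^2).
\]
Thus $\E T_n=B_n+o(h^2+\lambda)$. Since $B_n=O(h^2+\lambda)$, the same holds for $\E D_n$ by \eqref{eq:reduce}.

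\medskip\noindent\emph{Step 3: variance.}
Let $a(\X,\Z)$ and $b(\X,\Z)$ be the conditional mean and variance of $\sin(\Theta-m_0)$ given $(\X,\Z)$. Then
\[
\E[T_n\mid\F]=\frac1{ng_0}\sum_{i=1}^nW_i\,a(\X_i,\Z_i),\qquad
\Var[T_n\mid\F]=\frac1{n^2g_0^2}\sum_{i=1}^nW_i^2\,b(\X_i,\Z_i).
\]
Since $|\sin(\Theta-m_0)-\sin\varepsilon|\le|m(\X,\Z)-m_0|$, both $a(\cdot,\z)$ and $(b-\sigma_1^2)(\cdot,\z)$ tend to
zero at $\x$. For $r=2$, the right side of \eqref{eq:moment} is
$f(\x,\z)\int\KK^2(\uu)\phi(\x+h\uu,\z)\,d\uu+o(1)$. The choices $\phi=a^2$ and $\phi=b$ therefore give
\begin{equation}
\Var\big(\E[T_n\mid\F]\big)=o(N^{-1}),\qquad \E\big(\Var[T_n\mid\F]\big)=V_n+o(N^{-1}).
\label{eq:parts}
\end{equation}
Adding these, $\Var T_n=V_n+o(N^{-1})$, where $V_n=O(N^{-1})$. By \eqref{eq:reduce} and the triangle inequality, the
standard deviations of $D_n$ and $T_n$ differ by $o(N^{-1/2})$. This completes the proof of \eqref{eq:uncond}.

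\medskip\noindent\emph{Step 4: conditioning.}
By \eqref{eq:reduce} and the law of total variance, $\Var(\E[D_n-T_n\mid\F])$ and $\E(\Var[D_n-T_n\mid\F])$ are both
$o(N^{-1})$. The first bound and \eqref{eq:parts} give $\E[D_n\mid\F]=\E D_n+o_{\mathbb P}(N^{-1/2})$, and
$N^{-1/2}=O(h^2)$. The second shows that the conditional standard deviations of $D_n$ and $T_n$ differ by
$o_{\mathbb P}(N^{-1/2})$. Finally, $\Var[T_n\mid\F]$ has variance $O(n^{-3}\E W_1^4)=O(N^{-3})$, so it equals
$V_n+o_{\mathbb P}(N^{-1})$ by \eqref{eq:parts} and Chebyshev's inequality. This proves \eqref{eq:cond}.

In case (a), $L_\lambda(\z,\zt)=\lambda+o(\lambda)$ whenever $d_H(\zt,\z)=1$. In case (b),
$\bar\sigma_h^2\to\sigma_1^2(\x,\z)$ by dominated convergence.
\end{proof}

\section{Additional results on the form of the statement}
\label{app:examples}

\subsection{Representation of the angular error}

One could instead represent $\hat m_{\bm H}(\x,\z)$ and $m_0$ in $(-\pi,\pi]$ and subtract them as real numbers. If
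$m_0\ne\pi$, Theorem~\ref{teo} is unaffected. Indeed, for some $\delta>0$ this difference equals $D_n$ whenever
$|S_n-1|\le\delta$. By Step~1 and Markov's inequality, the complementary event has probability $O(N^{-2})$. The two
errors are bounded, so they differ by $O(N^{-1})$ in $L^2$. Hence \eqref{eq:reduce} holds for both, and Steps~2--4 use
no other property of $D_n$.

If $m_0=\pi$, the error must be wrapped. For $m\equiv\pi$, centered von Mises errors independent of the covariates and a
Gaussian kernel, $\hat m_{\bm H}(\x,\z)$ is close to each of $\pi$ and $-\pi$ with probability tending to $1/2$, by
symmetry. The mean of the real difference then tends to $-\pi$.

\subsection{The categorical kernel and the noise level}

We construct a model that satisfies (A1)--(A6) of FM and in which neither replacement in Theorem~\ref{teo} is valid.
Let $k=p=1$, let $X$ be standard normal, and let $Z$ be uniform on $\{1,2,3\}$ and independent of $X$. Use the
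bandwidths of (A1), a smooth symmetric density $K$ with compact support, and the Aitchison--Aitken kernel. Choose a
smooth function $\beta:\mathbb R\to[0,\pi/6]$ with compact support and $\beta(0)=\pi/6$, and set
\[
m(x,1)=\pi/4,\qquad m(x,2)=m(x,3)=\pi/4+\beta(x).
\]
Let $I_q=\{x:1/(q+1)!<|x|\le1/q!\}$. If $Z=1$ and $X\in I_q$ for some odd $q$, let $\varepsilon$ take the values $0$,
$\pi/2$ and $-\pi/2$ with probabilities $1/2$, $1/4$ and $1/4$. Otherwise, let $\varepsilon=\pm\pi/3$ with equal
probabilities. Then $\ell\equiv1/2$, while $\sigma_1^2$ equals $1/2$ in the first case and $3/4$ in the second.

Assumptions (A1)--(A4) are immediate. Assumption (A5) asks for smoothness of the conditional means and variances of
$\sin\Theta$ and $\cos\Theta$, but not of their covariance. It is clear at levels $2$ and $3$. At level $1$, both error
laws give means $\sqrt2/4$ and variances $3/8$. Assumption (A6) is the strict Cauchy--Schwarz inequality, for $j=1,2$,
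between the following two functions, each divided by $f$:
\[
B^{(j)}_{1,1}=\frac{\mu_2(K)\,(f^2m_j')'}{2f},\qquad
B^{(j)}_{1,2}(x,z)=\frac13\sum_{\tilde z\ne z}\big[m_j(x,\tilde z)-m_j(x,z)\big].
\]
Both are continuous with compact support. At level $1$, the first vanishes identically and the second does not. At
level $2$, the first does not vanish identically, since $f^2m_j'$ has compact support and is not identically zero. The
two functions are therefore linearly independent, and (A6) holds.

Now take $(x,z)=(0,1)$. Theorem~\ref{teo} gives the bias $2(\lambda/2)\sin(\pi/6)+o(\lambda)=\lambda/2+o(\lambda)$,
whereas replacement (a) would give $\lambda+o(\lambda)$. Next, since consecutive bandwidths have ratio tending to one,
there are sample sizes $n_q$ for which $h\sim1/(q!\sqrt q)$. Every $u\ne0$ then satisfies $hu\in I_q$ for large $q$.
Thus $\bar\sigma_h^2$ tends to $1/2$ along odd $q$ and to $3/4$ along even $q$. It follows that $nh\Var[D_n]$ has no
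limit, so replacement (b) fails whatever value is assigned to $\sigma_1^2(0,1)$.

\end{document}
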